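# The Indefinite Proximal Augmented Lagrangian Method and Its Splitting Versions without Lagrange Multipliers: Convergence to Bounded Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence proofs for the proximal augmented Lagrangian method (ALM) and its splitting versions require a saddle point of the Lagrangian. We show that, for finite-dimensional convex programs with linear constraints, a nonempty bounded solution set is enough. Under the step size condition of He, Ma and Yuan for the indefinite proximal ALM, the primal iterates are bounded and their distance to the solution set tends to zero. Their objective values tend to the optimal value, and the constraint residual is $O(k^{-1/2})$. No Lagrange multiplier, constraint qualification or averaging is used. For infeasible programs the same holds with respect to the problem of least constraint violation, provided that its solution set is nonempty and bounded. Under a Hölder condition of order $\alpha$, the objective error of the last iterate is $O(k^{-\alpha/(4-2\alpha)})$. For the proximal ALM with unit parameters, both exponents are optimal in the worst case over all dimensions. The convergence theorem also applies to the proximal full Jacobian splitting. The same assumption yields boundedness, approach to the solution set, objective convergence and the residual rate for the alternating direction method of multipliers with unit dual step.

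**Keywords:** Convex programming, augmented Lagrangian method, indefinite proximal term, Jacobian splitting, alternating direction method of multipliers, constraint qualification, infeasibility, last-iterate rate

## 1 Introduction

This paper concerns the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\}. \tag{1.1}$$

Here $\theta$ is a closed proper convex function on $\mathbb R^n$, $\mathcal X$ is a closed convex set that meets $\operatorname{dom}\theta$, $A\in\mathbb R^{\ell\times n}$ and $b\in\mathbb R^\ell$. We write $f$ for the sum of $\theta$ and the indicator function of $\mathcal X$. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=f(x)-\lambda^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$

He, Ma and Yuan [10] introduced the positive-indefinite proximal ALM,

$$\text{(PIDP-ALM)}\quad\begin{cases}x^{k+1}\in\arg\min_x\big\{\mathcal L_\beta(x,\lambda^k)+\tfrac12\|x-x^k\|_{D_0}^2\big\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b),\end{cases} \tag{1.2}$$

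where $\|x\|_{D_0}^2=x^TD_0x$ may be negative. We study it under the conditions

$$D_0=D-(1-\tau)\beta A^TA,\qquad D\succeq0,\qquad 0<\gamma<2,\qquad \frac{2+\gamma}4<\tau\le1 . \tag{1.3}$$

For $D\succ0$ they proved convergence and showed that the threshold $(2+\gamma)/4$ cannot be lowered. Their scheme contains the linearized ALM and the proximal full Jacobian splitting.

The standing assumption in [10] is that (1.1) has a solution. The proof, however, measures the distance to a saddle point of the Lagrangian, and so it also needs a Lagrange multiplier. This is a real restriction. The problem $\min\{-\sqrt x\mid x=0,\ x\ge0\}$ has a unique solution and no multiplier, and multipliers can likewise fail to exist for semidefinite programs without a strictly feasible point. In such cases there is no point toward which the primal–dual sequence could contract. We ask whether the primal iterates solve the problem nevertheless.

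It is natural to include infeasible data in this question. Let $w$ be the element of least Euclidean norm in the closure of $\{Ax-b\mid x\in\operatorname{dom}f\}$. The *least-violation problem* is

$$\theta^*=\min\{f(x)\mid Ax-b=w,\ x\in\operatorname{dom}f\}. \tag{1.4}$$

If (1.1) is feasible, then $w=0$ and (1.4) is (1.1). If $w\ne0$, then $b+w$ is a boundary point of $A(\operatorname{dom}f)$, so the usual interiority condition for the existence of multipliers fails. Our hypothesis is the following.

**Assumption A.** The solution set $\mathcal X^*$ of (1.4) is nonempty and bounded.

It holds, for example, for every $A$ and $b$ when $\mathcal X$ is compact and $\theta$ is finite on $\mathcal X$. To state rates, we use the error of the quadratic penalty method,

$$\delta(t)=\theta^*-\inf_x\Big\{f(x)+\frac t2\|Ax-b-w\|^2\Big\},\qquad t>0. \tag{1.5}$$

Assumption A implies $\delta(t)\to0$ as $t\to\infty$. We prove that, under (1.3) and Assumption A, the sequence $\{x^k\}$ is bounded, $\operatorname{dist}(x^k,\mathcal X^*)\to0$, and

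$$\|Ax^k-b-w\|=O\Big(\frac1{\sqrt k}\Big),\qquad |\theta(x^k)-\theta^*|=O\Big(\sqrt{\delta(k)+\frac1k}\,\Big). \tag{1.6}$$

When a multiplier $\lambda^*$ exists, $\delta(t)\le\|\lambda^*\|^2/(2t)$, and (1.6) gives the familiar nonergodic exponent $1/2$ of [9, 11]. Thus the absence of multipliers does not change the exponent for the constraint residual. It does change the exponent for the objective, and we determine the new exponent under a Hölder condition.

Several earlier works address parts of this question. The classical ALM, with no proximal term or splitting, is a proximal point method for the dual function [15]. Dai and Zhang [8] and Andrews, Carpentier and Taylor [1] use this fact to treat infeasible problems, and [1] allows the dual optimum to be unattained. For the general scheme (1.2), the dual function need not increase, so that approach is not available.

For the linearized ALM, Malitsky [13] showed without multipliers that the cluster points of the *averaged* iterates are optimal when the solution set is bounded. For Douglas–Rachford splitting and the alternating direction method of multipliers (ADMM), Ryu, Liu and Yin [16] identified, under strong duality, the lower limit of the objective values and the limit of their running averages. Bauschke and Moursi [3, 4] proved convergence of the Douglas–Rachford shadow sequence for inconsistent problems. They assume that a normal solution exists, which amounts to a multiplier for the shifted problem. Infeasibility detection, as in [2], concerns the differences of the iterates. To our knowledge, optimality of the unaveraged iterates under Assumption A alone has not been established for any of these proximal or splitting methods.

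The difficulty can be seen when $w=0$. The objective error is essentially bounded by the length of a step times the size of the multiplier. The standard ergodic argument gives $\|\lambda^k\|=o(\sqrt k)$, so steps of length $O(k^{-1/2})$ are needed, with no logarithmic loss. The usual proof of that bound starts from a saddle point. We obtain it instead from the increments of the Lagrangian, with a constant that involves the size of the *primal* iterates but not that of the multipliers. Boundedness of the primal iterates then follows by a bootstrap.

Section 2 collects preliminary facts, and Section 3 proves (1.6). Section 4 shows that the exponents are optimal, that boundedness of $\mathcal X^*$ cannot simply be dropped, and that $\{x^k\}$ need not have a limit. Section 5 treats the full Jacobian splitting and ADMM. Section 6 concludes.

## 2 Preliminaries

Until the end of Section 3, Assumption A is in force and $x^*\in\mathcal X^*$ is fixed.

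### 2.1 The least-violation problem

Since $Ax^*=b+w$, the residual of (1.4) at $x$ is $A(x-x^*)$. The vector $w$ is the projection of the origin onto a closed convex set, and therefore

$$w^TA(x-x^*)\ge0\qquad\forall x\in\operatorname{dom}f. \tag{2.1}$$

### 2.2 A basic lemma

**Lemma 2.1.** *(i) There are $c,M>0$ such that*

$$f(x)-\theta^*+M\|A(x-x^*)\|\ge c\|x-x^*\|-M\qquad\forall x. \tag{2.2}$$

*(ii) The infimum in (1.5) is attained, its minimizers are uniformly bounded for $t\ge1$, and $0\le\delta(t)\to0$ as $t\to\infty$.*

*(iii) For all $x$, all $k>0$ and all $t\in(0,1]$,*

$$f(x)-\theta^*\ge-\frac{\delta(k)}t-\frac{tk}2\|A(x-x^*)\|^2 . \tag{2.3}$$

**Proof.** (i) Choose an open ball centered at $x^*$ that contains $\mathcal X^*$. For some integer $j\ge1$, the convex function $h_j(x)=f(x)-\theta^*+j\|A(x-x^*)\|$ is at least $1/j$ on the boundary sphere. Otherwise there would be points $x_j$ on the sphere with $h_j(x_j)<1/j$. Since $f$ is closed and bounded below on the sphere, a cluster point of $\{x_j\}$ would belong to $\mathcal X^*$, which is impossible.

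As $h_j(x^*)=0$, convexity gives $h_j(x)\ge c\|x-x^*\|$ outside the ball, for some $c>0$. Inside the ball $f$ is bounded below. Hence (2.2) holds for large $M$.

(ii) By (2.2) the penalized function is coercive, so it has a minimizer $x_t$. Comparison with $x^*$ gives $\delta(t)\ge0$. Together with (2.2), it also gives

$$c\|x_t-x^*\|+\tfrac t2\|A(x_t-x^*)\|^2\le M+M\|A(x_t-x^*)\|.$$

Thus $x_t$ is bounded for $t\ge1$, and $A(x_t-x^*)\to0$. Closedness of $f$ yields $\liminf f(x_t)\ge\theta^*$. Since $\delta(t)\le\theta^*-f(x_t)$, we get $\delta(t)\to0$.

(iii) Evaluate the penalized function with parameter $k$ at $x^*+t(x-x^*)$ and use the convexity of $f$. □

### 2.3 A general scheme

We carry out the analysis for sequences $(\tilde x^k,\tilde\lambda^k)_{k\ge1}$ and $(v^k)_{k\ge0}$ that satisfy, with $a^k=v^k-v^{k-1}$,

$$A^T\tilde\lambda^k-B^Ta^k\in\partial f(\tilde x^k), \tag{2.4a}$$

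$$A\tilde x^k-b-w=-E^Ta^k, \tag{2.4b}$$

$$B\tilde x^k+E(\tilde\lambda^k+k\sigma w)=v^{k-1}+Wa^k . \tag{2.4c}$$

Here $\sigma>0$, and $B,E,W$ are fixed matrices of compatible sizes with

$$W+W^T-I\succeq\eta I\quad\text{for some }\eta>0. \tag{2.5}$$

The vector $w$ appears only in the analysis. None of the algorithms below needs to know it.

For $w=0$, this is the prediction-correction framework of He and Yuan [12], written in the factored form used in [6]. That framework has a state $z^k$ and a predictor $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ such that

$$J^TQ(z^{k-1}-J\tilde u^k)\in\begin{pmatrix}\partial f(\tilde x^k)-A^T\tilde\lambda^k\\ A\tilde x^k-b\end{pmatrix},\qquad z^k=z^{k-1}-\mathcal M(z^{k-1}-J\tilde u^k).$$

Suppose that $\mathcal H=Q\mathcal M^{-1}$ and $Q^T+Q-\mathcal M^T\mathcal H\mathcal M$ are symmetric positive definite. Then (2.4) and (2.5) hold with

$$v^k=\mathcal H^{1/2}z^k,\qquad (B,E)=\mathcal H^{1/2}J,\qquad W=\mathcal H^{1/2}\mathcal M^{-1}\mathcal H^{-1/2}.$$

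On feasible problems, Theorem 3.1 below therefore applies to every method of this type.

## 3 Convergence of the PIDP-ALM without multipliers

In this section, $C$ denotes a positive constant that depends only on $\|E\|$, $\|W\|$ and $\eta$. Its value may change from line to line.

### 3.1 Key theorem for the convergence proof

Define

$$g_k=\Big(\delta(k)+\frac{\|v^0-Bx^*\|^2}k\Big)^{1/2},\qquad P_k=\max_{1\le j\le k}\|B(\tilde x^j-x^*)\|.$$

Lemma 2.1 shows that $g_k\to0$.

**Theorem 3.1.** *Suppose that Assumption A, (2.4) and (2.5) hold. Then $\{\tilde x^k\}$ is bounded and $\operatorname{dist}(\tilde x^k,\mathcal X^*)\to0$. Moreover, with $P=\sup_kP_k<\infty$, we have for all $k\ge1$*

$$\|a^k\|\le\frac{C(P+g_k)}{\sqrt k},\qquad\|v^k-Bx^*\|\le C\sqrt k\,g_k, \tag{3.1}$$

$$|f(\tilde x^k)-\theta^*|+k\sigma\,w^TA(\tilde x^k-x^*)\le C(P+g_k)\,g_k . \tag{3.2}$$

### 3.2 A prediction-correction expression

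The prediction-correction form given in [10] involves indefinite matrices. A different choice of the predicted multiplier removes the indefiniteness.

**Lemma 3.2.** *Under (1.3) and Assumption A, the subproblems in (1.2) have solutions. Every sequence generated by (1.2) satisfies (2.4) and (2.5) with $\tilde x^k=x^k$ and $\sigma=\gamma\beta$.*

**Proof.** The objective of the subproblem is the sum of $f(x)$, the term $\frac12\|x-x^k\|_D^2$, and a strongly convex quadratic function of $Ax$. It is therefore convex, and it is coercive by (2.2).

Put $H=D+(1-\tau)\beta A^TA$, so that $D_0=H-2(1-\tau)\beta A^TA$. Define

$$\tilde\lambda^k=\lambda^{k-1}-\beta(Ax^k-b)+2(1-\tau)\beta A(x^k-x^{k-1}),$$

$$v^k=\begin{pmatrix}H^{1/2}x^k\\ \sigma^{-1/2}\big[\lambda^k+((k+1)\sigma-\beta)w\big]\end{pmatrix},\qquad B=\begin{pmatrix}H^{1/2}\\0\end{pmatrix},\qquad E=\begin{pmatrix}0\\ \sigma^{-1/2}I\end{pmatrix}.$$

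The optimality condition for $x^k$ is $A^T\tilde\lambda^k-H(x^k-x^{k-1})\in\partial f(x^k)$, which is (2.4a). The second block of $a^k$ equals $-\sqrt\sigma(Ax^k-b-w)$, which gives (2.4b).

Let $U=2(1-\tau)\beta\sigma^{-1/2}A(H^{1/2})^\dagger$, where $\dagger$ denotes the pseudoinverse. Since $H\succeq(1-\tau)\beta A^TA$, we have

$$UH^{1/2}=2(1-\tau)\beta\sigma^{-1/2}A,\qquad\|U\|^2\le\frac{4(1-\tau)}\gamma .$$

Substitution now verifies (2.4c) with

$$W=\begin{pmatrix}I&0\\U&\gamma^{-1}I\end{pmatrix},\qquad W+W^T-I=\begin{pmatrix}I&U^T\\U&\frac{2-\gamma}\gamma I\end{pmatrix}.$$

The last matrix is positive definite because (1.3) gives $4(1-\tau)<2-\gamma$. □

### 3.3 Some inequalities

We return to the general scheme and write

$$y^k=v^k-Bx^*,\qquad \xi^k=B(\tilde x^k-x^*),\qquad s^k=A(\tilde x^k-x^*),\qquad d^k=a^{k+1}-a^k,$$

$$\psi_k=\sigma w^Ts^k,\qquad\varphi_k=f(\tilde x^k)-\theta^*+k\psi_k,\qquad\varepsilon_k=\|a^k\|^2+2\psi_k .$$

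By (2.1), $\psi_k\ge0$, and $\psi_k$ vanishes for feasible problems. With $\mu^k=\tilde\lambda^k+k\sigma w$, relations (2.4b) and (2.4c) become

$$s^k=-E^Ta^k,\qquad E\mu^k+\xi^k=y^{k-1}+Wa^k. \tag{3.3}$$

The next two lemmas adapt known arguments. The first is the ergodic estimate, used without multipliers as in [13, 16]. The second is the monotonicity of the step length, as in [11].

**Lemma 3.3.** *For all $k\ge1$,*

$$\varphi_k+(a^k)^Ty^{k-1}\le-(a^k)^TWa^k\le0, \tag{3.4}$$

$$\|y^k\|^2+\sum_{j=1}^k\varepsilon_j\le Ckg_k^2,\qquad-\sum_{j=1}^k\varphi_j\le Ckg_k^2. \tag{3.5}$$

**Proof.** The subgradient inequality from (2.4a), evaluated at $x^*$, gives

$$f(\tilde x^k)-\theta^*\le(\tilde\lambda^k)^Ts^k-(a^k)^T\xi^k=-k\psi_k-(a^k)^T(E\mu^k+\xi^k).$$

By (3.3) and (2.5), this proves (3.4). Since $y^k=y^{k-1}+a^k$, it follows that $\|y^k\|^2\le\|y^{k-1}\|^2-\eta\|a^k\|^2-2\varphi_k$. Summing, we obtain

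$$\|y^k\|^2+\sum_{j=1}^k\big(\eta\|a^j\|^2+2j\psi_j\big)\le\|y^0\|^2+2\sum_{j=1}^k\big(\theta^*-f(\tilde x^j)\big). \tag{3.6}$$

The average $\bar x$ of $\tilde x^1,\dots,\tilde x^k$ satisfies $A(\bar x-x^*)=-E^T(y^k-y^0)/k$. Apply Jensen's inequality and then (2.3) at $\bar x$, with $t=(1+4\|E\|^2)^{-1}$. This yields

$$2\sum_{j=1}^k\big(\theta^*-f(\tilde x^j)\big)\le\frac{2k\delta(k)}t+\frac12\big(\|y^k\|^2+\|y^0\|^2\big). \tag{3.7}$$

Inequalities (3.6) and (3.7) give the first bound in (3.5). Inserting that bound into (3.7) and using $\psi_j\ge0$ gives the second. □

**Lemma 3.4.** *For all $k\ge1$, $\ \varepsilon_{k+1}+\eta\|d^k\|^2\le\varepsilon_k$.*

**Proof.** Monotonicity of $\partial f$ and (3.3) give

$$\begin{aligned}0&\le(\tilde\lambda^{k+1}-\tilde\lambda^k)^T(s^{k+1}-s^k)-(d^k)^T(\xi^{k+1}-\xi^k)\\&=-(d^k)^T(a^k+Wd^k)-(\psi_{k+1}-\psi_k).\end{aligned}$$

Multiply by 2, and use (2.5) and the identity $2(d^k)^Ta^k=\|a^{k+1}\|^2-\|a^k\|^2-\|d^k\|^2$. □

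These two lemmas give only $\varepsilon_k\le Cg_k^2$, and $g_k$ may decay very slowly. The next estimate is the main step.

**Lemma 3.5.** *For all $k\ge1$,*

$$\varepsilon_k\le\frac{C\,(P_k^2+g_k^2)}k. \tag{3.8}$$

**Proof.** Define

$$Z_j=\varphi_j+(a^j)^T(y^{j-1}+\xi^j).$$

*Step 1: the increment of $Z_j$.* Evaluate the subgradient inequality for $\tilde x^j$ at the point $\tilde x^{j+1}$:

$$f(\tilde x^{j+1})-f(\tilde x^j)\ge(\tilde\lambda^j)^T(s^{j+1}-s^j)-(a^j)^T(\xi^{j+1}-\xi^j).$$

The first term on the right equals $-(E\mu^j)^Td^j-j(\psi_{j+1}-\psi_j)$. Hence, by (3.3),

$$\varphi_{j+1}-\varphi_j\ge\psi_{j+1}-(y^{j-1}+Wa^j-\xi^j)^Td^j-(a^j)^T(\xi^{j+1}-\xi^j).$$

Add to this the two identities

$$\begin{aligned}(a^{j+1})^Ty^j-(a^j)^Ty^{j-1}&=(y^{j-1})^Td^j+\|a^{j+1}\|^2-(a^{j+1})^Td^j,\\ (a^{j+1})^T\xi^{j+1}-(a^j)^T\xi^j&=(a^j)^T(\xi^{j+1}-\xi^j)+(\xi^{j+1})^Td^j.\end{aligned}$$

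The vector $y^{j-1}$, which contains the possibly unbounded multiplier, cancels. What remains is

$$Z_{j+1}-Z_j\ge\tfrac12\varepsilon_{j+1}+\big(\xi^j+\xi^{j+1}-Wa^j-a^{j+1}\big)^Td^j. \tag{3.9}$$

*Step 2: a lower bound for a weighted sum.* Fix $k$ and put

$$S=\sum_{j=1}^kj\varepsilon_j,\qquad V=k(P_k^2+g_k^2),\qquad T=\sum_{j=1}^{k-1}j(Z_{j+1}-Z_j).$$

Lemma 3.4 implies

$$k^2\varepsilon_k\le2S,\qquad\eta\sum_{j=1}^{k-1}j^2\|d^j\|^2\le\sum_{j=1}^{k-1}j^2(\varepsilon_j-\varepsilon_{j+1})\le2S. \tag{3.10}$$

From (3.5) and the definition of $P_k$,

$$\sum_{j=1}^{k-1}j\varepsilon_{j+1}=S-\sum_{j=1}^k\varepsilon_j\ge S-CV,\qquad\sum_{j=1}^{k-1}\|\xi^j+\xi^{j+1}-Wa^j-a^{j+1}\|^2\le CV.$$

Multiply (3.9) by $j$, sum over $j<k$, and apply the Cauchy–Schwarz inequality. We obtain

$$T\ge\tfrac12S-CV-C\sqrt{VS}. \tag{3.11}$$

*Step 3: an upper bound for the same sum.* Summation by parts gives $T=kZ_k-\sum_{j=1}^kZ_j$. By (3.4) and (3.10),

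$$kZ_k\le k(a^k)^T\xi^k\le P_k\sqrt{2S}\le\sqrt{2VS}.$$

Next, $2(a^j)^Ty^{j-1}=\|y^j\|^2-\|y^{j-1}\|^2-\|a^j\|^2$, and $-2(a^j)^T\xi^j\le\|a^j\|^2+P_k^2$ for $j\le k$. Thus (3.5) yields

$$-\sum_{j=1}^kZ_j\le-\sum_{j=1}^k\varphi_j+\frac12\|y^0\|^2+\sum_{j=1}^k\|a^j\|^2+\frac k2P_k^2\le CV.$$

Combining these bounds with (3.11), we get $S\le CV+C\sqrt{VS}$, and hence $S\le CV$. The first inequality in (3.10) now gives (3.8). □

The quantity $Z_j$ is the Lagrangian value $f(\tilde x^j)-(\tilde\lambda^j)^Ts^j-\theta^*$ plus the correction $2(a^j)^T\xi^j-(a^j)^TWa^j$. Lagrangian values are a familiar merit function in nonconvex splitting, where smoothness controls the multiplier steps; see [18]. Here no smoothness is available. The correction instead trades first differences for second differences, as in the Landau–Kolmogorov inequality, and Lemma 3.4 controls the second differences.

### 3.4 Convergence proof

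**Proof of Theorem 3.1.** By (3.5), $\|y^{k-1}\|\le\|y^k\|+\|a^k\|\le C\sqrt k\,g_k$. Together with (3.4) and (3.8), this gives

$$f(\tilde x^k)-\theta^*\le\varphi_k\le\|a^k\|\,\|y^{k-1}\|\le C(P_k+g_k)g_k. \tag{3.12}$$

Let $\rho_k=\max_{j\le k}\|\tilde x^j-x^*\|$. Lemma 3.4 gives $\|s^k\|\le\|E\|\sqrt{\varepsilon_1}$, so (2.2) and (3.12) imply

$$c\|\tilde x^k-x^*\|\le M+M\|E\|\sqrt{\varepsilon_1}+C(\|B\|\rho_k+g_k)g_k .$$

Since $g_k\to0$, there are $k_0$ and $M_1$ such that $\|\tilde x^k-x^*\|\le M_1+\rho_k/2$ for all $k\ge k_0$. Consequently $\rho_k\le\max\{\rho_{k_0},2M_1\}$ for all $k$. This proves boundedness, and (3.1) follows from (3.8) and (3.5).

By (2.3) and (3.1), for every $t\in(0,1]$,

$$f(\tilde x^k)-\theta^*\ge-g_k^2/t-Ct(P+g_k)^2 .$$

Take $t=g_k/(P+g_k)$, or let $t\downarrow0$ if $g_k=0$. This gives $f(\tilde x^k)-\theta^*\ge-C(P+g_k)g_k$, which together with (3.12) proves (3.2).

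Finally, $s^k\to0$, $f(\tilde x^k)\to\theta^*$ and $f$ is closed. Every cluster point of the bounded sequence $\{\tilde x^k\}$ therefore lies in $\mathcal X^*$. □

**Theorem 3.6.** *Let $\{(x^k,\lambda^k)\}$ be generated by the PIDP-ALM (1.2) from any starting point. Suppose that (1.3) and Assumption A hold. Then $\{x^k\}$ is bounded, $\operatorname{dist}(x^k,\mathcal X^*)\to0$, $\theta(x^k)\to\theta^*$, and the estimates (1.6) hold. In addition,*

$$\|x^k-x^{k-1}\|_D=O(k^{-1/2}),\qquad\lambda^k=-k\gamma\beta w+o(\sqrt k).$$

*If (1.4) has a unique solution, then $x^k$ converges to it.*

**Proof.** Apply Theorem 3.1 to the sequences constructed in Lemma 3.2. □

**Corollary 3.7.** *In the setting of Theorem 3.6, let $\alpha\in(0,1]$. Suppose that each bounded set admits a constant $\kappa>0$ such that, on this set,*

$$f(x)\ge\theta^*-\kappa\|Ax-b-w\|^\alpha . \tag{3.13}$$

*Then $|\theta(x^k)-\theta^*|=O(k^{-\alpha/(4-2\alpha)})$.*

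**Proof.** By Lemma 2.1(ii), one constant $\kappa$ serves for all minimizers in (1.5) with $t\ge1$. Hence

$$\delta(t)\le\sup_{r\ge0}\big(\kappa r^\alpha-\tfrac t2r^2\big)\le\kappa(2\kappa/t)^{\alpha/(2-\alpha)}. \tag{3.14}$$

Insert this in (1.6). □

Two classes of problems illustrate these rates, always under Assumption A. If $f$ is semialgebraic, then so is $\delta$. A semialgebraic function that vanishes at infinity is $O(t^{-q})$ for some $q>0$ [5], so the objective error decays polynomially.

For a feasible linear semidefinite program of singularity degree $d$, Sturm's error bound [17] applies. It states that, on bounded sets, a positive semidefinite $x$ is within $O(\|Ax-b\|^{2^{-d}})$ of the feasible set. Thus (3.13) holds with $\alpha=2^{-d}$, and the objective error is $O(k^{-1/(2^{d+2}-2)})$.

## 4 Optimality of the results

In this section $w=0$, and we use the simplest instance of (1.2), with $D=I$ and $\beta=\gamma=\tau=1$. Its iterates are characterized by

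$$A^T\lambda^k-(x^k-x^{k-1})\in\partial f(x^k),\qquad\lambda^k=\lambda^{k-1}-(Ax^k-b). \tag{4.1}$$

### 4.1 The exponents

Fix $\alpha\in(0,1]$. Let $\mathcal P_\alpha$ be the class of feasible problems (1.1) in any dimension, together with starting points, such that:

- $\mathcal X$ lies in the ball of radius $3/\sqrt\alpha$ about the origin, and $\|A\|\le2$;
- $x^0\in\mathcal X$ and $\|\lambda^0\|\le3/\sqrt\alpha$;
- (3.13) holds everywhere with $\kappa=1$.

**Theorem 4.1.** *For the iteration (4.1), the bounds*

$$\|Ax^k-b\|=O(k^{-1/2}),\qquad|\theta(x^k)-\theta^*|=O(k^{-\alpha/(4-2\alpha)})$$

*hold uniformly on $\mathcal P_\alpha$. Conversely, for every sufficiently large perfect square $K$, some member of $\mathcal P_\alpha$ satisfies*

$$\|Ax^{K+1}-b\|\ge\tfrac1{60}K^{-1/2},\qquad\theta(x^{K+1})-\theta^*\ge\tfrac1{60}K^{-\alpha/(4-2\alpha)}.$$

**Proof.** For (4.1), Lemma 3.2 gives $W=I$ and $\|B\|=\|E\|=1$. On $\mathcal P_\alpha$, both $P$ and $\|v^0-Bx^*\|$ are bounded in terms of $\alpha$. The upper bounds thus follow from Theorem 3.1 and (3.14).

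For the lower bounds, we let one multiplier drift slowly while the others oscillate. The oscillations come into phase at step $K$.

*The problem.* Let $K=N^2$ with $N\ge2$, and let $h=K^{-1/(2-\alpha)}$, so that $1/K\le h\le1$. For $j=1,\dots,N$, set

$$\vartheta_j=\frac jK,\qquad p_j=\frac1{\sqrt N}\Big(\frac jN\Big)^{\frac{1-\alpha}2},\qquad c_j=\frac1{\sqrt N}\Big(\frac jN\Big)^{-\frac{1-\alpha}2}\Big(1-\frac jN\Big).$$

Let $\Omega=\operatorname{diag}(\tan\vartheta_j)$. Then

$$\|\Omega\|\le\tan\tfrac12,\qquad\|p\|\le1,\qquad\|c\|^2\le1/\alpha,\qquad p_jc_j=(N-j)/N^2.$$

In the variables $x=(z,t)\in\mathbb R^N\times\mathbb R$, consider

$$\min\big\{Kh\,t\ \big|\ t-h=0,\ \ tp-\Omega z=0,\ \ \|z\|\le2/\sqrt\alpha,\ \ 0\le t\le1\big\}. \tag{4.2}$$

The constraint matrix has norm at most $\sqrt2+\tan\frac12<2$. The equations force $t=h$ and $z=h\Omega^{-1}p$. This point is feasible, because

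$$\|h\Omega^{-1}p\|^2\le(Kh)^2N^{\alpha-2}\sum_{j=1}^Nj^{-1-\alpha}\le N^{-\alpha^2/(2-\alpha)}\Big(1+\frac1\alpha\Big)\le\frac2\alpha .$$

Since $t\ge0$ and $Kh^{2-\alpha}=1$, we also have on $\mathcal X$

$$\theta(x)-\theta^*=Kh(t-h)\ge-Kh\min\{h,|t-h|\}\ge-|t-h|^\alpha .$$

Hence (3.13) holds with $\kappa=1$.

*The first $K$ steps.* Write $\lambda=(\nu,\mu)\in\mathbb R\times\mathbb R^N$. For $0\le k\le K$, define

$$t^k=0,\qquad\nu^k=kh,\qquad z_j^k+\mathrm i\mu_j^k=c_j\big(e^{\mathrm i\vartheta_j}\cos\vartheta_j\big)^{k-K}. \tag{4.3}$$

We claim that these points satisfy (4.1). Since $\tan\vartheta_j\le1.1/N$,

$$1\le(\cos\vartheta_j)^{-J}\le e^{0.605J/K}\le1+J/K\qquad(0\le J\le K). \tag{4.4}$$

Thus $\|(z^k,\mu^k)\|\le2/\sqrt\alpha$. The points lie in $\mathcal X$, and the starting point is admissible for $\mathcal P_\alpha$. From (4.3) we obtain

$$z^k-z^{k-1}=-\Omega\mu^k,\qquad\mu^k-\mu^{k-1}=\Omega z^k,\qquad\nu^k-\nu^{k-1}=h.$$

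It remains to check the condition for $t^k=0$, which is $\nu^k+p^T\mu^k\le Kh$. We use the classical identity

$$\sum_{j=1}^N(N-j)\sin ju=\frac{N\sin u-\sin Nu}{4\sin^2(u/2)}\ge0\qquad(0<u\le\pi).$$

With $J=K-k$, this identity, (4.4) and $\sum_jp_jc_j\le\frac12$ give

$$\nu^k+p^T\mu^k-Kh=-Jh-\sum_{j=1}^Np_jc_j(\cos\vartheta_j)^{-J}\sin\frac{jJ}K\le-Jh+\frac J{2K}\le0 .$$

This proves the claim.

*Step $K+1$.* We have $z^K=c$, $\mu^K=0$ and $\nu^K=Kh$. Solving (4.1) without the inequality constraints gives $(I+\Omega^2)z=c+t\Omega p$ and

$$t=\frac{h+\sum_jp_jc_j\sin\vartheta_j\cos\vartheta_j}{2+p^T(I+\Omega^2)^{-1}p}.$$

Here $0.8\,\vartheta_j\le\sin\vartheta_j\cos\vartheta_j\le\vartheta_j$ and $\sum_jp_jc_j\vartheta_j=(N^2-1)/(6N^3)$. It follows that $1/(30N)\le t<1$ and $\|z\|\le\|c\|+1\le2/\sqrt\alpha$. This point lies in $\mathcal X$, so it is $x^{K+1}$.

Since $h=o(1/N)$, we have $t-h\ge1/(60N)$ for large $N$. The residual is at least $t-h$, and the objective error equals $Kh(t-h)$. As $Kh/N=K^{-\alpha/(4-2\alpha)}$, both lower bounds follow. □

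The instance (4.2) and its dimension depend on $K$. We do not claim that a single problem attains these exponents for all $k$.

### 4.2 Unbounded solution sets

Theorem 3.6 fails if the word "bounded" is deleted from Assumption A. Consider

$$\min\{-\sqrt{x_1x_2}\mid x_1=0,\ x\ge0\},$$

for which $\theta^*=0$ and $\mathcal X^*=\{0\}\times[0,\infty)$. We show that $\theta(x^k)\not\to0$ for every starting point.

The function $f$ is positively homogeneous, so $f(x)=q^Tx$ for $q\in\partial f(x)$. With $u^k=(x^k,\lambda^k)$, (4.1) therefore gives $\theta(x^k)=-(u^k-u^{k-1})^Tu^k$. Hence

$$\|u^k\|^2\le\|u^{k-1}\|^2-2\theta(x^k).$$

Suppose that $\theta(x^k)\to0$. Then $\|u^k\|=o(\sqrt k)$. Every subgradient $q$ of $f$ satisfies $q_1,q_2<0$ and $4q_1q_2\ge1$. In (4.1) we have $q_1=\lambda^k-x_1^k+x_1^{k-1}=o(\sqrt k)$ and $q_2=x_2^{k-1}-x_2^k$. It follows that $\sqrt k\,(x_2^k-x_2^{k-1})\to\infty$, which contradicts $x_2^k=o(\sqrt k)$.

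### 4.3 Convergence to a single point

When a saddle point exists, the iterates of (4.1) converge. Under Assumption A alone, the primal iterates may have no limit. Let $\mathcal X=[-1,1]\times[0,1]$, impose the constraint $u=0$, and set

$$\theta(z,u)=\sqrt u\,\big(z^2-z\sin(\ln u)-100\big),\qquad\theta(z,0)=0,$$

with $\theta=+\infty$ outside $\mathcal X$. For $u>0$,

$$\theta_{zz}=2u^{1/2},\qquad|\theta_{zu}|\le2.5\,u^{-1/2},\qquad\theta_{uu}\ge23\,u^{-3/2}.$$

So $\theta$ is convex and continuous on $\mathcal X$, and $\mathcal X^*=[-1,1]\times\{0\}$.

Start (4.1) with $x^0\in\mathcal X$. There is no subgradient at $u=0$, so $u^k>0$ for $k\ge1$. Theorem 3.6 gives $u^k\to0$. For large $k$, (4.1) reads

$$z^k=\frac{z^{k-1}+\sqrt{u^k}\sin(\ln u^k)}{1+2\sqrt{u^k}},\qquad\lambda^k=\lambda^{k-1}-u^k,\qquad\lambda^k-u^k+u^{k-1}=\theta_u(z^k,u^k).$$

Since $|\sqrt u\,\theta_u+50|\le2$, the sequence $-\lambda^k$ increases to infinity with steps tending to zero. Moreover, eventually

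$$\big|\ln u^k-2\ln(50/|\lambda^k|)\big|<0.1 .$$

Consequently there are arbitrarily large $L$ such that $\sin(\ln u^k)\ge\frac12$ whenever $|\lambda^k|\in[L,e^{1/2}L]$. While $|\lambda^k|$ crosses such an interval,

$$z^k-\tfrac14\ge\frac{z^{k-1}-\frac14}{1+2\sqrt{u^k}}.$$

Over the crossing, $\sum\sqrt{u^k}\ge\sum u^k\ge L/2$ when $L$ is large. Hence $\limsup z^k\ge\frac14$. The intervals on which $\sin(\ln u^k)\le-\frac12$ give $\liminf z^k\le-\frac14$ in the same way.

## 5 Application to splitting methods

### 5.1 Multi-block model

Let $x=(x_1,\dots,x_m)$ and $A=(A_1,\dots,A_m)$, and suppose that (1.1) has the separable form

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}. \tag{5.1}$$

We write $f(x)=\sum_if_i(x_i)$ accordingly. No rank condition is placed on the matrices $A_i$.

### 5.2 Full Jacobian splitting

The parallel scheme studied in [10] is

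$$\begin{cases}x_i^{k+1}\in\arg\min_{x_i}\big\{\mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_m^k,\lambda^k)+\frac{s\beta}2\|A_i(x_i-x_i^k)\|^2\big\},\quad i=1,\dots,m,\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{cases} \tag{5.2}$$

**Theorem 5.1.** *Let $0<\gamma<2$ and $s>\frac{2+\gamma}4m-1$. Under Assumption A, the scheme (5.2) is well defined, $\{x^k\}$ is bounded, $\operatorname{dist}(x^k,\mathcal X^*)\to0$, $\theta(x^k)\to\theta^*$, and (1.6) holds.*

**Proof.** As observed in [10], (5.2) is (1.2) with

$$D_0=\beta\big[(1+s)\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m)-A^TA\big].$$

Take $\tau=\min\{1,(1+s)/m\}$. Since $\|Ax\|^2\le m\sum_i\|A_ix_i\|^2$, the matrix $D=D_0+(1-\tau)\beta A^TA$ is positive semidefinite. Thus (1.3) holds and Theorem 3.6 applies. □

### 5.3 The alternating direction method of multipliers

For $m=2$ and $D_1,D_2\succeq0$, consider

$$\begin{cases}x_1^{k+1}\in\arg\min_{x_1}\big\{\mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac12\|x_1-x_1^k\|_{D_1}^2\big\},\\ x_2^{k+1}\in\arg\min_{x_2}\big\{\mathcal L_\beta(x_1^{k+1},x_2,\lambda^k)+\frac12\|x_2-x_2^k\|_{D_2}^2\big\},\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b).\end{cases} \tag{5.3}$$

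In (5.2) and (5.3), terms independent of the minimization variable are ignored. The choice $D_1=D_2=0$ is the classical ADMM, which is Douglas–Rachford splitting when $A_1=-A_2=I$. The linearized ADMM, equivalent to the method of Chambolle and Pock [7], is also included.

**Theorem 5.2.** *Under Assumption A, the scheme (5.3) is well defined and $\{x^k\}$ is bounded. Moreover,*

$$\operatorname{dist}(x^k,\mathcal X^*)\to0,\qquad\theta(x^k)\to\theta^*,\qquad\|Ax^k-b-w\|=O(k^{-1/2}).$$

**Proof.** Fixing one block at its value in $x^*$ and using (2.2) shows that each subproblem is coercive.

Varying one block at a time in (2.1) gives $w^TA_i(x_i-x_i^*)\ge0$ on $\operatorname{dom}f_i$, for $i=1,2$. On the feasible set of (1.4) these two quantities sum to zero, so both vanish. Define

$$\bar f(x)=f(x)+\beta w^TA_1(x_1-x_1^*).$$

Then $\bar f\ge f$, and replacing $f$ by $\bar f$ changes none of $w$, $\theta^*$ and $\mathcal X^*$.

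For $k\ge0$, put $\tilde x^k=(x_1^{k+1},x_2^k)$ and $\tilde\lambda^k=\lambda^k$. Let $\sigma=\beta$, $W=I$ and

$$Bx=\begin{pmatrix}D_1^{1/2}x_1\\D_2^{1/2}x_2\\-\sqrt\beta A_1x_1\end{pmatrix},\qquad E\lambda=\begin{pmatrix}0\\0\\ \lambda/\sqrt\beta\end{pmatrix},\qquad v^k=B\tilde x^k+E(\lambda^k+k\beta w).$$

Relation (2.4c) holds by definition. The last block of $a^k$ is $-\sqrt\beta s^k$, where $s^k=A\tilde x^k-b-w$, and this gives (2.4b). For $k\ge1$, the optimality conditions of (5.3) are

$$A_1^T\lambda^k-\beta A_1^T(s^k+w)-D_1(x_1^{k+1}-x_1^k)\in\partial f_1(x_1^{k+1}),$$

$$A_2^T\lambda^k-D_2(x_2^k-x_2^{k-1})\in\partial f_2(x_2^k). \tag{5.4}$$

Together they are (2.4a) for $\bar f$. By Theorem 3.1, $\{\tilde x^k\}$ is bounded, and hence so is $\{x^k\}$. The same theorem gives

$$\|a^k\|=O(k^{-1/2}),\qquad\lambda^k+k\beta w=o(\sqrt k),\qquad k\,w^Ts^k\to0,\qquad\bar f(\tilde x^k)\to\theta^*. \tag{5.5}$$

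It remains to pass from $\tilde x^k$ to $x^{k+1}$. Let $q^k=A_2(x_2^{k+1}-x_2^k)$, so that $Ax^{k+1}-b=w+s^k+q^k$. By (2.1), $-w^Tq^k\le w^Ts^k$. Monotonicity of $\partial f_2$, applied to (5.4) at $k$ and $k+1$, gives

$$\beta(w+s^k+q^k)^Tq^k\le(x_2^k-x_2^{k-1})^TD_2(x_2^{k+1}-x_2^k)\le\|a^k\|\,\|a^{k+1}\|.$$

Therefore $\|q^k\|^2\le w^Ts^k+\|s^k\|\,\|q^k\|+O(1/k)$, and so $\|q^k\|=O(k^{-1/2})$. This proves the residual estimate.

Finally, (5.4) at $k+1$ gives

$$f_2(x_2^{k+1})-f_2(x_2^k)\le(\lambda^{k+1})^Tq^k\le\|\lambda^{k+1}+(k+1)\beta w\|\,\|q^k\|+(k+1)\beta\,w^Ts^k.$$

The right-hand side tends to zero by (5.5). Since $f\le\bar f$, we obtain $\limsup f(x^{k+1})\le\theta^*$. As $f$ is closed and $\{x^k\}$ is bounded, every cluster point lies in $\mathcal X^*$ and $f(x^k)\to\theta^*$. □

### 5.4 Remarks

**Nonlinear constraints.** Consider $\min\{h_0(z)\mid h_i(z)\le0,\ i=1,\dots,\ell\}$ with finite convex functions $h_i$. It has the form (1.1) with $x=(z,u)$, $\mathcal X=\{(z,u)\mid h_i(z)\le u_i\ \forall i\}$ and the constraint $u=0$. For $\gamma=\tau=1$ and $D=\operatorname{diag}(I/\beta,0)$, the scheme (1.2) is Rockafellar's proximal method of multipliers [15] with a constant parameter. Theorem 3.6 therefore covers that method when the solution set is nonempty and bounded, even if no Karush–Kuhn–Tucker point exists.

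**Bounded iterates.** Suppose only that (1.1) is feasible, that (2.4) and (2.5) hold, and that $\{\tilde x^k\}$ is bounded. Add to $f$ the indicator of a closed ball containing the sequence and a feasible point. Then (2.4) remains valid and Assumption A holds, so Theorem 3.1 applies. The ball can be arbitrarily large, so every cluster point solves (1.1), and $f(\tilde x^k)$ tends to the optimal value. On a feasible problem, these methods can thus fail only by producing unbounded primal iterates.

**Unattained primal optimum.** Suppose that $b\in\operatorname{int}A(\operatorname{dom}f)$ and that the infimum $\theta^*$ of (1.1) is finite, though perhaps unattained. Let $f^*$ be the conjugate of $f$. The dual problem

$$\min_{q,\lambda}\{f^*(q)-b^T\lambda\mid q-A^T\lambda=0\}$$

has the value $-\theta^*$ and a nonempty bounded solution set [14].

Given sequences satisfying (2.4) and (2.5), put $q^k=A^T\tilde\lambda^k-B^Ta^k$. Then (2.4) holds for the dual problem, with primal variable $(q^k,\tilde\lambda^k)$, multiplier $\tilde x^k$, and the matrices $(0,E)$ and $B$ in place of $B$ and $E$. By Theorem 3.1, $\{\tilde\lambda^k\}$ is bounded and approaches the dual solution set, while $\|a^k\|=O(k^{-1/2})$ and $B\tilde x^k=o(\sqrt k)$. Fenchel's equality now gives

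$$f(\tilde x^k)=(\tilde\lambda^k)^T(A\tilde x^k-b)-(a^k)^TB\tilde x^k-\big(f^*(q^k)-b^T\tilde\lambda^k\big)\to\theta^* .$$

Objective convergence and the $O(k^{-1/2})$ residual bound therefore hold in this case too.

## 6 Conclusions

For finite-dimensional convex programs, a nonempty bounded solution set can replace the saddle point assumption in the analysis of the indefinite proximal ALM, the proximal full Jacobian splitting and ADMM with unit dual step. The unaveraged primal iterates approach the solution set, their objective values converge, and the residual is $O(k^{-1/2})$. For infeasible data, the same statements hold for the least-violation problem under the same assumption on its solution set. The step size threshold $(2+\gamma)/4$ of [10] is unchanged.

Two things are lost without multipliers. The iterates need not settle at one solution. Under a Hölder condition of order $\alpha$, the worst-case objective exponent of the proximal ALM also falls from $1/2$ to $\alpha/(4-2\alpha)$. Our analysis uses constant parameters and exact subproblem solutions, and it does not cover ADMM with a dual step size other than one.

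## References

[1] R. Andrews, J. Carpentier and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428, 2025.

[2] G. Banjac, P. Goulart, B. Stellato and S. Boyd, Infeasibility detection in the alternating direction method of multipliers for convex optimization, J. Optim. Theory Appl., 183 (2019), pp. 490–519.

[3] H. H. Bauschke and W. M. Moursi, On the behavior of the Douglas–Rachford algorithm for minimizing a convex function subject to a linear constraint, SIAM J. Optim., 30 (2020), pp. 2559–2576.

[4] H. H. Bauschke and W. M. Moursi, On the Douglas–Rachford algorithm for solving possibly inconsistent optimization problems, Math. Oper. Res., 49 (2024), pp. 58–77.

[5] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[6] K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi, Degenerate preconditioned proximal point algorithms, SIAM J. Optim., 32 (2022), pp. 2376–2401.

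[7] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[8] Y.-H. Dai and L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation, arXiv:2111.06194, 2021.

[9] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

[10] B. S. He, F. Ma and X. M. Yuan, Positive-indefinite proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, manuscript, 2016; revised version in IMA J. Numer. Anal., 40 (2020), pp. 1188–1216.

[11] B. S. He and X. M. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, Numer. Math., 130 (2015), pp. 567–577.

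[12] B. S. He and X. M. Yuan, On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization, arXiv:2204.11522, 2022.

[13] Y. Malitsky, The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems, arXiv:1706.02602, 2017.

[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res., 1 (1976), pp. 97–116.

[16] E. K. Ryu, Y. Liu and W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, Comput. Optim. Appl., 74 (2019), pp. 747–778.

[17] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[18] A. Themelis and P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results, SIAM J. Optim., 30 (2020), pp. 149–181.
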